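\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{The Complexity of Eigenvector Calculations on the Real Stiefel Manifold
with a Known, Evenly Spaced Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far Siegel's accelerated gradient method can be improved on the
problem used to measure its scaling: the Brockett cost with $k$ columns, for a
real symmetric matrix with eigenvalues $1,\dots,n$. We take the eigenvalues to be
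known and the eigenvectors to be uniformly random, and ask for success with
probability $1/2$. We prove that the number of matrix-vector products needed to
reach an objective error $\epsilon\le 1/4$ has the exact order
$\min\{n,\sqrt{n(k+\log(1/\epsilon))}\}$. The number of Euclidean gradient
evaluations needed for a fixed relative error in $(0,1]$ has the exact order
$\sqrt{n/k}$. The lower bounds hold for all adaptive randomized methods, and the
results extend to every spectrum whose gaps are comparable to one another. The
proof rests on an exact identity which replaces simple eigenvalues by a signed
mixture of double ones.
\end{abstract}

\noindent\textbf{Key words.} Stiefel manifold, eigenvector problems, lower
bounds, matrix-vector complexity, Lanczos method

\smallskip
\noindent\textbf{AMS subject classifications.} 65F15, 65K05, 68Q17, 90C60

\section{Introduction}
Eigenvector calculations are the standard test of an algorithm for optimization
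with orthogonality constraints. In \cite{siegel}, Siegel extends Nesterov's
accelerated gradient descent to the Stiefel manifold
$S_{n,k}=\{X\in\R^{n\times k}:X^TX=I_k\}$ and measures its scaling on the Brockett
cost
\begin{equation}\label{cost}
 f(X)=\frac12\sum_{i=1}^k i\,\langle X_i,AX_i\rangle ,
\end{equation}
where $X_i$ is the $i$-th column of $X$ and $A$ is a real symmetric matrix with
eigenvalues $1,\dots,n$. The Hessian at the minimizer has condition number
$\kappa=k(n-1)$, which is the smallest that any choice of weights can give. The
method is designed to take $O(\sqrt\kappa\log(1/\epsilon))$ iterations, and in the
experiments the count grows somewhat more slowly than $\sqrt\kappa$.

We ask what the best possible method can do on this same problem. Worst-case
lower bounds do not answer the question, since they are free to choose a hard
spectrum. Here the spectrum is given and very regular, and a method may be
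designed around it. Only the eigenvectors are hidden, and we take them to be
uniformly random.

We show that the number of products with $A$ required to reach an objective error
$\epsilon\le1/4$ with probability $1/2$ is
\begin{equation}\label{answer}
 \Theta\Big(\min\Big\{n,\sqrt{\kappa+n\log(1/\epsilon)}\Big\}\Big).
\end{equation}
Thus no method, however adaptive or randomized, can lower the exponent of
$\kappa$. However, \eqref{answer} counts single products, while a gradient of $f$
contains $k$ of them. We also show that for a fixed relative error the optimal
number of gradient evaluations is $\Theta(\sqrt\kappa/k)$. So the rate
$\sqrt\kappa$ can be improved by a factor of order $k$, and by no more. Both
results hold whenever the gaps between consecutive eigenvalues are comparable. The
upper bounds are attained by the Lanczos and block Lanczos methods, and our main
contribution is the lower bounds.

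The classical lower bounds \cite{ny} concern deterministic methods. For randomized
methods, two approaches have been used. The first chooses a random matrix whose
unexplored part has an explicit law. In \cite{ser} this is a deformed Wigner
matrix, and $\Omega(k\log n/\sqrt{\mathrm{gap}})$ products are shown to be
necessary once $n$ exceeds a polynomial in $k$ and the inverse relative gap.
Wishart matrices are used in \cite{bhsw} to obtain an $\Omega(n)$ bound for one
eigenvector, and in \cite{zhang} to obtain the dependence on the rank in low-rank
approximation. In this approach the spectrum is random and is dictated by the
ensemble. The second approach \cite{chewi,bn,dem} rotates a fixed spectrum with
eigenvalues of high multiplicity, and simulates $T$ adaptive products by a block
Krylov method of width and depth $T$ (see also \cite{angle} for recent bounds from
rotated matrices with repeated eigenvalues). For $k=1$ and fixed $\epsilon$, such a
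block method already solves our problem when $T$ is about $n^{1/3}$, up to
logarithms, so this reduction cannot give \eqref{answer}. Our bounds require
neither a random spectrum nor repeated eigenvalues, and \eqref{answer} is sharp in
$n$, $k$ and $\epsilon$ simultaneously.

The upper bounds use familiar ideas. The convergence of Ritz values for evenly
spaced eigenvalues is studied in \cite{kuijlaars}, and block Krylov methods in
\cite{musco}. The quantity $\sqrt{n(k+\log(1/\epsilon))}$ is also known as the
approximate degree of a Boolean threshold function \cite{paturi,dewolf}.

We proceed as follows. In section 2, we fix the model and state the results. In
section 3, we give a criterion for a signed mixture of spectra to be invisible to
adaptive methods, together with an identity which produces such mixtures. In
section 4, we estimate the size of these mixtures and prove the lower bounds. In
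section 5, we prove the upper bounds. Some elementary estimates are left to the
appendix.

\section{The Eigenvector Problem}
In this section, we describe the methods we allow and state our bounds. For
$\lambda=(\lambda_1,\dots,\lambda_n)$ with $n\geq2$, let $P_\lambda$ be the law of
$A=Q\diag(\lambda)Q^T$, where $Q$ is a Haar distributed orthogonal matrix. The
experiments in \cite{siegel} use a diagonal matrix and a random initial point.
Since the algorithms there commute with rotations, a uniformly random initial
point is equivalent to drawing $A$ from $P_\lambda$.

\begin{definition}
A deterministic \emph{method with $T$ products} chooses vectors
$v_1,\dots,v_T\in\R^n$, where $v_t$ is a Borel function of
$Av_1,\dots,Av_{t-1}$. It returns a point of the Stiefel manifold which is a Borel
function of $Av_1,\dots,Av_T$. A \emph{test} is defined in the same way, except
that it returns a number in $[0,1]$. In a randomized method or test, these
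functions also depend measurably on a seed which is independent of $A$.
\end{definition}

Arithmetic is exact and free of charge. Let $f^*$ be the minimum of \eqref{cost}
on $S_{n,k}$, where $1\le k\le n$. We write $T^*(\lambda,k,\epsilon)$ for the least
$T$ such that some randomized method with $T$ products achieves
$f(X)-f^*\le\epsilon$ with probability at least $1/2$ when $A\sim P_\lambda$. The
method may depend upon $\lambda$, $k$ and $\epsilon$.

We define $G^*(\lambda,k,\epsilon)$ in the same way, counting instead evaluations
of the Euclidean gradient $AX\diag(1,\dots,k)$ at points $X\in S_{n,k}$. One
evaluation is equivalent to $k$ simultaneous products. It determines $f(X)$ and
the derivative of $f$ on the manifold, so a lower bound on $G^*$ applies to the
number of points at which any first-order method evaluates $f$ or its derivative.

\subsection{Complexity Bounds}
Our main assumption is that, for some $\gamma\in(0,1]$,
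\begin{equation}\label{gaps}
 \gamma\le\lambda_{i+1}-\lambda_i\le1,\qquad i=1,\dots,n-1 .
\end{equation}
The spectrum $1,\dots,n$ has $\gamma=1$. Throughout, the positive constants $c$,
$C$ and those implied by $O(\cdot)$ depend only upon $\gamma$.

\begin{theorem}\label{thm-products}
Assume \eqref{gaps} and $0<\epsilon\le\gamma/4$, and set
$L=\min\{n,\sqrt{n(k+\log(1/\epsilon))}\}$. Then
\[
 cL-1\le T^*(\lambda,k,\epsilon)\le CL .
\]
The upper bound is attained by the Lanczos method with one Gaussian starting
vector.
\end{theorem}

\begin{theorem}\label{thm-gradients}
Assume \eqref{gaps} and $0<\epsilon\le k^3$. Then
\[
 c\sqrt{n/k}-1\le G^*(\lambda,k,\epsilon)\le C\sqrt{n/k}\,\log(2k^3/\epsilon).
\]
\end{theorem}

For $\lambda_i=i$ we have $f^*=k(k+1)(k+2)/12$, so the two sides match when
$\epsilon$ is a fixed fraction of $f^*$. Part of Theorem \ref{thm-products}
survives without the lower bound on the gaps.

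\begin{theorem}\label{thm-general}
Assume that $0\le\lambda_{i+1}-\lambda_i\le1$ for all $i$ and that
$0<\epsilon\le(\lambda_2-\lambda_1)/4$. Let $b=\lambda_n-\lambda_1$. Then, with an
absolute constant $c>0$,
\[
 T^*(\lambda,k,\epsilon)\ge c\min\big\{b,\sqrt{b\log(1/\epsilon)}\big\}-1 .
\]
\end{theorem}

On the sphere ($k=1$) the condition number is
$\kappa=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. After rescaling, Theorem
\ref{thm-general} shows that $\Omega(\sqrt\kappa)$ evaluations are needed at this
accuracy on every individual spectrum whose first gap is its largest. An example
is $\lambda_i=i^p$ with $0<p\le1$.

Adding a multiple of $I$ to $A$ changes neither $f-f^*$ nor the information in a
product. So in the proofs we assume that $\lambda_1=0$ and $\lambda_n=b$. We will
also use the partial traces $R_j(X)=\sum_{i>k-j}\langle X_i,AX_i\rangle$. They
satisfy
\begin{equation}\label{partial}
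 f(X)=\frac12\sum_{j=1}^kR_j(X),\qquad
 f(X)-f^*=\frac12\sum_{j=1}^k\big(R_j(X)-\lambda_1-\dots-\lambda_j\big),
\end{equation}
and each term of the last sum is non-negative by Ky Fan's principle.

\section{Indistinguishable Spectra}
Given a test, let $F(\lambda)$ be its expected output when $A\sim P_\lambda$. This
is defined for every $\lambda\in\R^n$. In this section we find linear relations
among the values of $F$ which hold for all tests with few products.

\begin{lemma}\label{lem-invisible}
Let $2T\le N\le n$ and let $\nu$ be a finite signed measure on $\R^n$ with compact
support. Suppose that
\begin{equation}\label{null}
 \int\prod_{a=1}^N\prod_{i=1}^n(z_a-\lambda_i)^{-1/2}\,d\nu(\lambda)=0
\end{equation}
for all sufficiently large real $z_1,\dots,z_N$. Then $\int F\,d\nu=0$ for every
test with $T$ products.
\end{lemma}

The first step of the proof can also be read off from the zonal polynomial
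expansions in \cite{james}. The second is a version, for Lebesgue measure, of the
query-by-query conditioning used in \cite{ser,bhsw}.

\begin{proof}
Let $\mathcal M=\int P_\lambda\,d\nu(\lambda)$. This is a compactly supported signed
measure on the symmetric matrices, invariant under orthogonal conjugation.

We first show that its Fourier transform vanishes on matrices of rank at most $N$.
Let $G$ be an $n\times N$ standard Gaussian matrix, and let $Y$ be a small symmetric
$N\times N$ matrix with eigenvalues $y_a$. If $A$ has spectrum $\lambda$, then
\[
 \E\exp\Big(\tfrac12\Tr(GYG^TA)\Big)=\prod_{a,i}(1-y_a\lambda_i)^{-1/2}.
\]
By \eqref{null}, the integral of this against $\mathcal M$ vanishes for small
$y_a>0$, and by analyticity it vanishes for all small $Y$. Put
$p_d(Z)=\int(\Tr ZA)^d\,d\mathcal M(A)$. Comparing terms of degree $d$, we get
$\E\,p_d(GYG^T)=0$ for all symmetric $Y$.

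Write $p_d(\diag(Y,0))=\langle W,Y^{\otimes d}\rangle$ with $W$ a symmetric tensor,
and let $\mathcal S$ be the map $Y\mapsto(G^TG)^{1/2}Y(G^TG)^{1/2}$. The polar
decomposition of $G$ and the invariance of $p_d$ give
$p_d(GYG^T)=\langle W,(\mathcal SY)^{\otimes d}\rangle$. The map $\mathcal S$ is
self-adjoint and almost surely positive definite for the Frobenius inner product.
Hence $\E\,\mathcal S^{\otimes d}W=0$, and pairing with $W$ shows that $W=0$. So
every $p_d$ vanishes on matrices of rank at most $N$, and so does the Fourier
transform of $\mathcal M$.

Next, let $\varrho$ be the convolution of $\mathcal M$ with a centered Gaussian
density. It is a Schwartz function whose Fourier transform vanishes on the same
matrices. For a subspace $V\subset\R^n$, let $\mathcal N_V$ be the space of
symmetric matrices which annihilate $V$. If $\dim V=T$, then every element of
$\mathcal N_V^\perp$ has rank at most $2T$. Integrating $\varrho$ along translates
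of $\mathcal N_V$ therefore gives a Schwartz function on $\mathcal N_V^\perp$ with
zero Fourier transform. Thus $\varrho$ has integral zero over \emph{every}
translate of $\mathcal N_V$.

We claim that if $\dim V=T-j$ and $\Phi(A)$ is the output of a deterministic test
with $j$ products, then $\Phi\varrho$ has integral zero over every translate of
$\mathcal N_V$. We have just proved this for $j=0$. For $j>0$, choose $V'$ of
dimension $T-j+1$ which contains $V$ and the first query $v_1$. On each translate
of $\mathcal N_{V'}$ the vector $Av_1$ is constant, so $\Phi$ agrees there with a
test with $j-1$ products. The claim follows from induction and Fubini's theorem.
For $j=T$ it says that $\int\Phi\varrho=0$.

Finally, we remove the smoothing. If the functions defining the test are
continuous, then $\Phi$ is bounded and continuous, and letting the variance tend
to zero gives $\int\Phi\,d\mathcal M=0$. In general, we apply Lusin's theorem to each
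of these $T+1$ functions, using the image of $|\mathcal M|$ under the map from $A$
to the preceding replies. This produces a continuous test with $T$ products whose
output differs from $\Phi$ on a set of arbitrarily small $|\mathcal M|$-measure. So
$\int\Phi\,d\mathcal M=0$ for every deterministic test, and we conclude by averaging
over the seed.
\end{proof}

\subsection{Replacing Simple Eigenvalues by Double Ones}
A simple eigenvalue contributes a square root to \eqref{null}, while a double
eigenvalue contributes a pole. The next identity expresses the former in terms of
the latter. Its proof is the standard calculation for averages of inverse
characteristic polynomials (see \cite{bds}), applied to a signed measure with
vanishing moments. We write $\Delta(\mu)=\prod_{i<j}(\mu_j-\mu_i)$.

\begin{lemma}\label{lem-double}
Let $\sigma$ be a compactly supported finite signed measure on $\R$, and suppose
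that $h(z)=\int(z-t)^{-1}d\sigma(t)$ is $O(|z|^{-N})$ at infinity. Define a signed
measure on $\R^N$ by
\begin{equation}\label{nu}
 d\nu_\sigma(\mu)=\frac{(-1)^{N(N-1)/2}}{N!}\,\Delta(\mu)^2\,
 d\sigma(\mu_1)\cdots d\sigma(\mu_N).
\end{equation}
Then for all $z_1,\dots,z_N$ outside the support of $\sigma$,
\[
 \int\prod_{a=1}^N\prod_{j=1}^N(z_a-\mu_j)^{-1}\,d\nu_\sigma(\mu)
 =\prod_{a=1}^Nh(z_a).
\]
\end{lemma}

\begin{proof}
By continuity we may take the $z_a$ distinct. The decay of $h$ means that $\sigma$
annihilates polynomials of degree at most $N-2$. Hence
$\int t^l(z-t)^{-1}d\sigma(t)=z^lh(z)$ for $0\le l<N$. By Cauchy's determinant
formula and then Andr\'eief's identity, $\Delta(z)$ times the left-hand side equals
\[
 \frac1{N!}\int\det\Big[\frac1{z_a-\mu_j}\Big]\det\big[\mu_j^l\big]\,
 d\sigma^{\otimes N}
 =\det\Big[\int\frac{t^l\,d\sigma(t)}{z_a-t}\Big]
 =\Delta(z)\prod_ah(z_a).\qedhere
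\]
\end{proof}

\section{Lower Bounds on the Stiefel Manifold}
We now use these two lemmas to write $F(\lambda)$ as a signed average of $F$ over
other spectra. Two difficulties arise. The first is that the average must be
concentrated on spectra from which the smallest eigenvalues have disappeared, so
that a low objective value is impossible. We arrange this by giving $h$ a zero of
high order next to those eigenvalues. The second is that the average is signed,
and its total variation could be so large that the identity says nothing. We
control it by altering only pairs of adjacent eigenvalues, most of which sit at
Chebyshev nodes. The outcome is the following estimate.

\begin{proposition}\label{prop-main}
Let $0=\lambda_1\le\dots\le\lambda_n=b$ have gaps at most $1$. Let $s\ge1$ and
$N\ge4s$ be integers such that
\[
 \rho:=s^2b/N^2\ge100s .
\]
Let $0<w\le s$. Suppose that exactly $m\le s$ eigenvalues lie below $w$ and that
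these are at least $\gamma w/m$ apart. Consider a test with at most $N/2$ products
which returns $0$ on every positive semidefinite matrix with fewer than $\ell$
eigenvalues below $w$, where $\ell>0$. Then
\begin{equation}\label{main-bound}
 F(\lambda)\le\sum_{\ell/2\le r\le N}e^{C_0(r+s)^2}
 \Big(\frac w\rho\Big)^{r(r+s)},
\end{equation}
where $C_0\ge1$ depends only upon $\gamma$.
\end{proposition}

We prove this in the next three subsections, under its hypotheses.

\subsection{Choice of the Pairs}
The Chebyshev nodes of $[0,b]$ are $\xi_j=b\sin^2(\theta_j/2)$, where
$\theta_j=(2j-1)\pi/(2N)$ and $1\le j\le N$. They satisfy $\xi_{N+1-j}=b-\xi_j$.
Since $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$, we have
\begin{equation}\label{xi-size}
 \rho\,(j-\tfrac12)^2/s^2\le\xi_j\le3\rho\,j^2/s^2 .
\end{equation}
Call an index \emph{interior} if it lies in $I=\{s+1,\dots,N-s\}$. It follows that
\begin{equation}\label{xi-sum}
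 \rho\le\xi_j\le b-\rho\quad(j\in I),\qquad
 \sum_{j\in I}\frac\rho{\xi_j}=\sum_{j\in I}\frac\rho{b-\xi_j}\le s .
\end{equation}

Near the endpoints the nodes may be closer together than the eigenvalues. We
therefore replace the outer nodes by evenly spaced points, and add $s$ further
points on the left. Precisely, we define $N+s$ points $\zeta_{1-s}<\dots<\zeta_N$
by
\[
 \zeta_j=\frac{\rho(3s+j)}{8s}\ \ (-s<j\le s),\qquad
 \zeta_j=\xi_j\ \ (j\in I),\qquad
 \zeta_{N+1-j}=b-\zeta_j\ \ (1\le j\le s).
\]
Let $J_j=[x_j-\delta_j,x_j+\delta_j]$ be an interval which contains $\zeta_j$ and
whose endpoints are consecutive distinct eigenvalues. Then $0<\delta_j\le1/2$ and
$|x_j-\zeta_j|\le1/2$. We put
\[
 \Pi=\prod_jx_j,\qquad \eta_j=\sum_{i\ne j}(\zeta_i-\zeta_j)^{-2},
\]
where the indices run over $1-s,\dots,N$.

\begin{lemma}\label{lem-nodes}
The intervals $J_j$ are disjoint subsets of $[\rho/4,b]$, and
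$|t-x_i|\ge|\zeta_j-\zeta_i|/2$ for $t\in J_j$ and $i\ne j$. Moreover
$\eta_j\le1/3$, and
\begin{gather}
 \sum_j\eta_j=O(s),\qquad \sum_j\rho/x_j=O(s),\label{node-sums}\\
 \Pi^s\Delta(\xi)\le e^{O(s^2)}\rho^{s(s+1)/2}\Delta(x).\label{vandermonde}
\end{gather}
\end{lemma}

\begin{proof}
This is proved in appendix \ref{app}.
\end{proof}

\subsection{A Hankel Determinant Estimate}
For a positive measure $\tau$ with compact support, let
\[
 H_d(\tau)=\frac1{d!}\int\Delta(\mu)^2\,d\tau^{\otimes d}(\mu)
 =\det\Big[\int t^{i+j}d\tau(t)\Big]_{0\le i,j<d},\qquad H_0(\tau)=1 .
\]
The total variation of \eqref{nu} is $H_N(|\sigma|)$. We estimate such determinants
by comparison with a discrete measure.

\begin{lemma}\label{lem-compare}
Let $t_1,\dots,t_d>0$ be distinct, let $\omega(t)=\prod_j(t-t_j)$, and let $\tau_0$
place mass $c_j^2>0$ at each $t_j$. Let $K$ be the sum of the squares of an
$L^2(\tau_0)$-orthonormal basis of the polynomials of degree less than $d$ (it does
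not depend on the basis). If $\int K\,d\tau\le d+\beta$, then for $0\le p\le d$,
\[
 H_{d-p}(t^{2p}\tau)\le e^{p+\beta}\,\Delta(t_1,\dots,t_d)^2\prod_{j=1}^dc_j^2
 \sum_{|B|=p}\Delta\big((t_j^{-1})_{j\in B}\big)^2
 \prod_{j\in B}\Big(\frac{\omega(0)}{c_jt_j\omega'(t_j)}\Big)^2 ,
\]
where $B$ runs over subsets of $\{1,\dots,d\}$.
\end{lemma}

\begin{proof}
Take an $L^2(\tau_0)$-orthonormal basis of the span of $t^p,\dots,t^{d-1}$. Its Gram
matrix in $L^2(\tau)$ has determinant
$H_{d-p}(t^{2p}\tau)/H_{d-p}(t^{2p}\tau_0)$ and trace at most $d+\beta$. Applying
$u\le e^{u-1}$ to its $d-p$ eigenvalues bounds the determinant by $e^{p+\beta}$. Now
\[
 H_{d-p}(t^{2p}\tau_0)=\sum_{|B|=p}\Delta\big((t_j)_{j\notin B}\big)^2
 \prod_{j\notin B}c_j^2t_j^{2p}.
\]
Into this we substitute
\[
 \big|\Delta\big((t_j)_{j\notin B}\big)\big|
 =\frac{|\Delta(t_1,\dots,t_d)\,\Delta((t_j)_{j\in B})|}
 {\prod_{j\in B}|\omega'(t_j)|},\qquad
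 \big|\Delta\big((t_j)_{j\in B}\big)\big|
 =\big|\Delta\big((t_j^{-1})_{j\in B}\big)\big|\prod_{j\in B}t_j^{p-1},
\]
and use $\prod_jt_j=|\omega(0)|$.
\end{proof}

Define a measure $\alpha$ and a function $\psi$ on $\bigcup_jJ_j$ by
\[
 d\alpha(t)=\frac{dt}{\pi\sqrt{\delta_j^2-(t-x_j)^2}},\qquad
 \psi(t)=\prod_{i\ne j}\big((t-x_i)^2-\delta_i^2\big)^{-1/2},\qquad t\in J_j .
\]
Note that $\alpha$ gives mass one to each $J_j$.

\begin{lemma}\label{lem-hankel}
For $0\le r\le N$ we have
$H_{N-r}(t^{2r+s}\psi\alpha)\le e^{O((r+s)^2)}\,\Pi^r\rho^{-r(r+s)}$.
\end{lemma}

\begin{proof}
Put $p=r+s$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
 H_{N-r}(t^{2r+s}\psi\alpha)^2\le
 H_{N-r}(t^{2r}\alpha)\,H_{N-r}(t^{2p}\psi^2\alpha).
\end{equation}

For the first factor we apply Lemma \ref{lem-compare} with the $N$ nodes $\xi_j$ and
$c_j=1$. Write $t=b\sin^2(\theta/2)$. The functions $\cos l\theta$ with $0\le l<N$
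are orthogonal on these nodes, and so
\[
 K(t)=\frac1N\Big(1+2\sum_{l=1}^{N-1}\cos^2l\theta\Big)
 =1+\frac1N\sum_{l=1}^{N-1}\cos2l\theta .
\]
Thus $K\le2$ on $[0,b]$. The Lagrange basis shows that $K(\xi_j)=1$. Every sum of
consecutive terms $\sin2l\theta$ is at most $1/\sin\theta$ in absolute value, so
summation by parts gives $|dK/d\theta|\le2/\sin\theta$. Equivalently,
$|K'(t)|\le1/t+1/(b-t)$. Hence $K\le1+2/\xi_j+2/(b-\xi_j)$ on $J_j$ for $j\in I$.
There are $3s$ other intervals, so \eqref{xi-sum} gives
$\int K\,d\alpha\le N+O(s)$.

For these nodes $\omega(t)=\omega(0)\cos N\theta$, and therefore
\[
 |\xi_j\omega'(\xi_j)/\omega(0)|=N\tan(\theta_j/2)\ge(2j-1)\pi/4 .
\]
The inverse squares of these numbers sum to at most $2$, so their products over
the sets $B$ sum to at most $e^2$. By \eqref{xi-size} we have
$\prod_{l\le q}(\rho/\xi_l)\le((2s)^q/q!)^2\le e^{4s}$ for every $q$. Bounding each
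difference by its larger term, we get for $|B|=r$
\[
 \big|\Delta\big((\xi_j^{-1})_{j\in B}\big)\big|
 \le\prod_{q=1}^{r-1}\prod_{l=1}^q\xi_l^{-1}\le e^{4rs}\rho^{-r(r-1)/2}.
\]
Altogether,
\begin{equation}\label{first}
 H_{N-r}(t^{2r}\alpha)\le e^{O(p^2)}\Delta(\xi)^2\rho^{-r(r-1)} .
\end{equation}

For the second factor we apply Lemma \ref{lem-compare} with the $N+s$ nodes $x_j$
and $c_j=1/|\omega'(x_j)|$. The polynomials $\omega(t)/(t-x_i)$ are then orthonormal.
By Lemma \ref{lem-nodes}, for $t\in J_j$,
\[
 \psi(t)^2K(t)=\prod_{i\ne j}\Big(1-\frac{\delta_i^2}{(t-x_i)^2}\Big)^{-1}
 \cdot\Big(1+\sum_{i\ne j}\frac{(t-x_j)^2}{(t-x_i)^2}\Big)
 \le\frac{1+\eta_j}{1-\eta_j}\le1+3\eta_j .
\]
So $\int K\psi^2d\alpha\le N+s+O(s)$. Here $\prod_jc_j=\Delta(x)^{-2}$ and
$|\omega(0)|=\Pi$. Since $x_j\ge\rho/4$, for $|B|=p$ we have
$\Delta((x_j^{-1})_{j\in B})^2\le(4/\rho)^{p(p-1)}$, and \eqref{node-sums} gives
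\[
 \sum_{|B|=p}\prod_{j\in B}(\rho/x_j)^2\le\exp\Big(\sum_j(\rho/x_j)^2\Big)
 =e^{O(s)} .
\]
Therefore
\begin{equation}\label{second}
 H_{N-r}(t^{2p}\psi^2\alpha)\le e^{O(p^2)}\Delta(x)^{-2}\,\Pi^{2p}\rho^{-p(p+1)} .
\end{equation}

We insert \eqref{first} and \eqref{second} into \eqref{cs}, take square roots, and
apply \eqref{vandermonde}. This leaves $e^{O(p^2)}\Pi^r$ times $\rho$ to the power
\[
 \tfrac12\big(s(s+1)-r(r-1)-p(p+1)\big)=-r(r+s).\qedhere
\]
\end{proof}

\subsection{Removing the Smallest Eigenvalues}
\begin{proof}[Proof of Proposition \ref{prop-main}]
Consider the function
\[
 h(z)=(z-w)^s\prod_{i=1}^m\Big(\frac{z-w}{z-\lambda_i}\Big)^{1/2}
 \prod_{j=1-s}^N\big((z-x_j)^2-\delta_j^2\big)^{-1/2},
\]
with the branches which are positive for large real $z$. It is analytic off
$[0,w]\cup\bigcup_jJ_j$ and behaves like $z^{-N}$ at infinity. Since
$\lambda_1,\dots,\lambda_m$ and the endpoints of the $J_j$ are distinct, its
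singularities are no worse than inverse square roots. Shrinking a contour onto the
cuts shows that $h(z)=\int(z-t)^{-1}d\sigma(t)$, where
$d\sigma(t)=-\pi^{-1}\operatorname{Im}h(t+i0)\,dt$ is supported on the cuts.

For $\mu\in\R^N$, we form a spectrum $\lambda(\mu)$ from $\lambda$ as follows. Delete
$\lambda_1,\dots,\lambda_m$ and one copy of each of the $2(N+s)$ endpoints of the
$J_j$. Then insert $2s+m$ copies of $w$ and two copies of each $\mu_j$. The result
again has $n$ entries, and for large $z$
\[
 \prod_i(z-\lambda_i)^{-1/2}=U(z)h(z),\qquad
 \prod_i(z-\lambda_i(\mu))^{-1/2}=U(z)\prod_j(z-\mu_j)^{-1},
\]
with a function $U$ which does not depend on $\mu$. By Lemma \ref{lem-double}, the
point mass at $\lambda$ minus the image of $\nu_\sigma$ under
$\mu\mapsto\lambda(\mu)$ satisfies \eqref{null}. Since $N\le n$, Lemma
\ref{lem-invisible} gives
\begin{equation}\label{mixture}
 F(\lambda)=\int F(\lambda(\mu))\,d\nu_\sigma(\mu).
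\end{equation}

Let $M_r$ be the $|\nu_\sigma|$-measure of the set where exactly $r$ of the $\mu_j$
lie in $[0,w)$. On this set $\lambda(\mu)$ is non-negative and has exactly $2r$
entries below $w$. Since $0\le F\le1$, the hypothesis on the test and
\eqref{mixture} give $F(\lambda)\le\sum_{r\ge\ell/2}M_r$. It remains to bound $M_r$.

On $\bigcup_jJ_j$ we have $t>w>\lambda_m$, and so $d|\sigma|\le t^s\psi\,d\alpha$. On
$[0,w]$, the last product in $h$ is at most
$\prod_j(x_j-w-\frac12)^{-1}\le e^{O(s)}/\Pi$ in absolute value. This follows from
\eqref{node-sums}, because $w+\frac12\le\rho/8\le x_j/2$.

For the middle product, substitute $t=wu/m$. The eigenvalues become points
$u_1,\dots,u_m\in[0,m]$ which are at least $\gamma$ apart. If
$d_0\le\dots\le d_{m-1}$ are their distances to $u$, then $d_l\ge\gamma l/2$. Hence
\[
 \int_0^w\prod_{i=1}^m\Big(\frac w{|t-\lambda_i|}\Big)^{1/2}dt
 \le\frac wm\Big(\frac{m^m(2/\gamma)^{m-1}}{(m-1)!}\Big)^{1/2}
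 \sum_{i=1}^m\int_0^m\frac{du}{|u-u_i|^{1/2}}\le e^{O(m)}w .
\]
We conclude that $|\sigma|([0,w])\le e^{O(s)}w^{s+1}/\Pi$.

In $\Delta(\mu)^2$, we bound the distance between two points of $[0,w]$ by $w$, and
the distance from such a point to $t\in\bigcup_jJ_j$ by $t$. With Lemma
\ref{lem-hankel}, this yields
\[
 M_r\le w^{r(r-1)}\Big(\frac{e^{O(s)}w^{s+1}}\Pi\Big)^r
 H_{N-r}(t^{2r+s}\psi\alpha)
 \le e^{O((r+s)^2)}\Big(\frac w\rho\Big)^{r(r+s)} .\qedhere
\]
\end{proof}

In both applications below we choose a constant $D\ge100$ and an integer $s$ with
$1\le s\le b/(16D)$, and we set $N=\lfloor\sqrt{bs/D}\rfloor$. Then $N\ge4s$ and
$\rho\ge Ds$, as the proposition requires. If $F(\lambda)\ge1/2$ while the sum in
\eqref{main-bound} is less than $1/2$, then the test uses at least $(N+1)/2$
products, which is more than
\begin{equation}\label{count}
 \tfrac12\sqrt{bs/D}.
\end{equation}

\subsection{Single Eigenvector Calculations}
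\begin{proof}[Proof of Theorem \ref{thm-general}]
Take $w=3\epsilon$. Since $w<\lambda_2\le1$ we have $m=1$, so Proposition
\ref{prop-main} applies with $\gamma=1$ and $C_0$ is absolute. Let $D=100e^{2C_0}$.
If $b<16D$, the theorem holds trivially for small $c$. Otherwise let
\[
 s=\Big\lfloor\min\Big\{1+\frac{\log(1/\epsilon)}{2C_0},\ \frac b{16D}\Big\}
 \Big\rfloor\ge1 .
\]

Given a successful method with $T$ products, we spend one more product to compute
$R_1(X)$. We return $1$ if $R_1(X)\le2\epsilon$ and $0$ otherwise. By
\eqref{partial}, this test has $F(\lambda)\ge1/2$. It returns $0$ on every matrix
with no eigenvalue below $w$, so we may take $\ell=1$.

For $r\ge1$ we have $r+s\le2rs$. The $r$-th term of \eqref{main-bound} is therefore
at most
\[
 \big(3\epsilon\,e^{2C_0s}/D\big)^{r(r+s)}\le(3/100)^r,
\]
and the sum is less than $1/2$. By \eqref{count}, $T+1>\frac12\sqrt{bs/D}$. Since
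$s\ge c\min\{\log(1/\epsilon),b\}$, this proves the theorem.
\end{proof}

\subsection{Multiple Eigenvector Calculations}
The dependence on $k$ comes from the following lemma, which says that even a crude
approximation of the lowest eigenspace is expensive. Recall that $\lambda_1=0$.

\begin{lemma}\label{lem-trace}
Assume \eqref{gaps}. There are $c_1,c_2>0$, depending only upon $\gamma$, such that
the following holds for $1\le j\le c_1n$. If a method with $T$ products returns
$Y\in S_{n,j}$ with $\Tr(Y^TAY)\le20j^2$ with probability at least $1/2$ when
$A\sim P_\lambda$, then $T\ge c_2\sqrt{nj}$.
\end{lemma}

\begin{proof}
Let $D=100e^{165C_0/\gamma}$ and $s=\lceil40j/\gamma\rceil\le41j/\gamma$. We have
$\gamma n/2\le b\le n-1$. So we can choose $c_1\le1/D$ small enough that
$s\le b/(16D)$, and in particular $s<n$. Take $w=\lambda_{s+1}$. Then $m=s$ and
$40j\le w\le s$, and the eigenvalues below $w$ are at least
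$\gamma\ge\gamma w/m$ apart.

We spend $j$ more products, and return $1$ if $\Tr(Y^TAY)\le20j^2$ and $0$
otherwise. If a positive semidefinite matrix has fewer than $j/2$ eigenvalues below
$w$, then its $j$ smallest eigenvalues sum to more than $jw/2\ge20j^2$. So
Proposition \ref{prop-main} applies with $\ell=j/2$.

For $r\ge j/4$ we have $r+s\le165r/\gamma$. Since $w/\rho\le1/D$, the $r$-th term of
\eqref{main-bound} is at most $100^{-r(r+s)}$, and the sum is less than $1/2$. By
\eqref{count} and $bs\ge20nj$, we get $T+j>2\sqrt{nj/D}$. As $j\le n/D$, it follows
that $T\ge\sqrt{nj/D}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-products}]
We may assume $n\ge1/c_1$, since otherwise the bound is trivial for small $c$. Let
$j=\min\{k,\lfloor c_1n\rfloor\}$, so that $j\ge ck$. By \eqref{partial}, an error at
most $\epsilon$ implies $R_j(X)\le j(j-1)/2+2\epsilon\le20j^2$. Lemma
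\ref{lem-trace}, applied to the last $j$ columns of $X$, gives $T^*\ge c\sqrt{nk}$.
Since $b\ge\gamma n/2$, Theorem \ref{thm-general} gives
$T^*+1\ge c\min\{n,\sqrt{n\log(1/\epsilon)}\}$. The larger of these two bounds is at
least a constant times $L$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-gradients}]
Let $j=\lceil k/2\rceil$. If $j>c_1n$, then $n/k$ is bounded and there is nothing to
prove. Otherwise, note that $R_1\le\dots\le R_k$ because $A$ is positive
semidefinite, so $f(X)\ge kR_j(X)/4$. Also $f^*\le k^3/12$. An error at most $k^3$
thus implies $R_j(X)\le5k^2\le20j^2$. An evaluation can be simulated by $k$ products,
so Lemma \ref{lem-trace} gives $kG^*\ge c_2\sqrt{nk/2}$.
\end{proof}

\section{Matching Upper Bounds}
Both methods in this section compute the action of $A$ on a Krylov space. They
return the $k$ lowest Ritz vectors, ordered so as to minimize $f$ among the frames
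in that space. Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $A$.

\begin{lemma}\label{lem-ritz}
Suppose that a subspace contains vectors $y_i=u_i+e_i$ for $1\le i\le k$, where each
$e_i$ is orthogonal to $u_1,\dots,u_k$. Then it contains the columns of some
$X\in S_{n,k}$ with $f(X)-f^*\le\frac k2\sum_i\langle e_i,Ae_i\rangle$.
\end{lemma}

\begin{proof}
Orthonormalize $y_1,\dots,y_k$ and list the results in reverse order to obtain $X$.
The matrix $Y=[y_1,\dots,y_j]$ has $Y^TY\succeq I$, and $A\succeq0$. So
\[
 R_j(X)=\Tr\big((Y^TY)^{-1}Y^TAY\big)\le\Tr(Y^TAY)
 =\sum_{i\le j}\big(\lambda_i+\langle e_i,Ae_i\rangle\big).
\]
Now apply \eqref{partial}.
\end{proof}

For odd $q$, define $\varphi_q(t)=\sin(q\theta)/(q\sin\theta)$, where
$t=n\sin^2\theta$. This is a polynomial in $t$ of degree $(q-1)/2$. It satisfies
$\varphi_q(t)^2\le n/(q^2t)$ on $(0,n]$ and $\varphi_q\ge2/\pi$ on $[0,n/q^2]$. Under
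\eqref{gaps} we have $\gamma j/2\le\lambda_j\le j$ for $j\ge2$. Consequently, if
$q^2\le n/k$, then
\begin{equation}\label{fejer}
 \frac{\varphi_q(\lambda_j)^2}{\varphi_q(\lambda_i)^2}\le\frac{3n}{q^2\lambda_j},
 \qquad i\le k<j .
\end{equation}

\subsection{The Lanczos Method}
We use polynomials which vanish exactly at the nearby eigenvalues and are small at
the others, a device which appears in \cite{kls}.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-products}]
Let $g$ be a standard Gaussian vector and $g_j=\langle g,u_j\rangle$. Put
$M=\lceil C_1(k+\log(1/\epsilon))\rceil$, where $C_1\ge288/\gamma$ is a large
constant. After $n$ products the Krylov space of $g$ is almost surely $\R^n$, so we
may assume that $M<n$.

Let $q$ be the least odd integer with $q^2\ge72n/(\gamma M)$. Then
$q^2\le288n/(\gamma M)\le n/k$. Let $\ell_1,\dots,\ell_M$ be the Lagrange polynomials
of $\lambda_1,\dots,\lambda_M$. For $t\ge\lambda_M$,
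\[
 |\ell_i(t)|\le\frac{(t/\gamma)^{M-1}}{(i-1)!\,(M-i)!}
 \le\frac{(2t/\gamma)^{M-1}}{(M-1)!}\le\Big(\frac{6t}{\gamma M}\Big)^{M-1}.
\]
For $i\le k$, set $p_i=\ell_i\cdot(\varphi_q/\varphi_q(\lambda_i))^{2M+2}$. Its degree
is less than $(M+1)q=O(\sqrt{nM})$. By \eqref{fejer}, for $j>M$,
\[
 |p_i(\lambda_j)|\le\Big(\frac{6\lambda_j}{\gamma M}\Big)^{M-1}
 \Big(\frac{\gamma M}{24\lambda_j}\Big)^{M+1}\le4^{-M}(M/j)^2 .
\]
Hence $\sum_{j>M}\lambda_jp_i(\lambda_j)^2\le16^{-M}M^2$.

The vectors $y_i=p_i(A)g/g_i$ have the form required by Lemma \ref{lem-ritz}, with
$e_i=\sum_{j>M}p_i(\lambda_j)g_ju_j/g_i$. Each of the events
\[
 \min_{i\le k}|g_i|\ge\frac1{4k},\qquad
 \sum_{i\le k}\sum_{j>M}\lambda_jp_i(\lambda_j)^2g_j^2\le4k\,16^{-M}M^2
\]
has probability at least $3/4$. When both hold, the error after $(M+1)q$ products is
at most $32k^4M^216^{-M}$. This is less than $\epsilon$ if $C_1$ is large enough.
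\end{proof}

\subsection{The Block Lanczos Method}
Here we combine a Chebyshev filter, as in \cite{musco}, with the oversampling
argument of \cite{hmt}.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-gradients}]
If $2k\ge n$, two evaluations determine $A$. Otherwise we start from an $n\times4k$
standard Gaussian matrix $G$, so that a block step costs four evaluations. Let
$G_1=[u_1,\dots,u_{2k}]^TG$ and let $v_i$ be the $i$-th column of its pseudoinverse.
Then $Gv_i-u_i$ is orthogonal to $u_1,\dots,u_{2k}$. The variable $\|v_i\|_2^{-2}$ is
chi-squared with $2k+1$ degrees of freedom. So for $j>2k$, by independence,
\[
 \E\langle u_j,Gv_i\rangle^2=\E\|v_i\|_2^2=\frac1{2k-1}\le\frac1k .
\]

Let $q$ be the largest odd integer with $q^2\le n/k$, so that $q^2\ge n/(9k)$. Let
$\chi$ be the Chebyshev polynomial of degree $d$ for the interval $[\lambda_{2k},n]$.
Then $|\chi|\le1$ on this interval and
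$|\chi(\lambda_i)|\ge\frac12(1+2\sqrt{\gamma k/n})^d$ for $i\le k$. Put
$p=\varphi_q^4\chi$ and $y_i=p(A)Gv_i/p(\lambda_i)$. By Lemma \ref{lem-ritz} and
\eqref{fejer}, the expected error after $d+2q$ block steps is at most
\[
 2k\big(1+2\sqrt{\gamma k/n}\big)^{-2d}
 \sum_{j>2k}\lambda_j\Big(\frac{27k}{\lambda_j}\Big)^4
 \le Ck^3\big(1+2\sqrt{\gamma k/n}\big)^{-2d}.
\]
This is at most $\epsilon/2$ for some $d=O(\sqrt{n/k}\,\log(2k^3/\epsilon))$, and
Markov's inequality completes the proof.
\end{proof}

\subsection{Comparison with Accelerated Gradient Descent}
We return to the spectrum $1,\dots,n$ and compare with the rate
$\sqrt\kappa\log(1/\epsilon)$ at which the method of \cite{siegel} aims. For fixed $k$,
the quantities $T^*$ and $G^*$ agree up to a constant. Theorem \ref{thm-products} then
shows that $\sqrt\kappa$ cannot be improved at fixed accuracy, so growth slower than
$\sqrt\kappa$ cannot persist as $n\to\infty$. The factor $\log(1/\epsilon)$ can be
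replaced by its square root, and by nothing smaller until the count is of order $n$.
For growing $k$ and fixed relative error, Theorem \ref{thm-gradients} shows that the
optimal count is $\sqrt\kappa/k$, up to constants.

These statements concern the objective error, whereas the experiments in
\cite{siegel} stop on the relative gradient norm and plot iterations. Also, the
Krylov methods above use the quadratic form of the cost and store a whole subspace,
while accelerated gradient descent does neither.

\section{Conclusion}
We have determined the number of matrix-vector products needed to minimize the
Brockett cost of a randomly rotated real matrix with a known spectrum and comparable
gaps. We have also determined the number of gradient evaluations needed for a fixed
relative error. The main tool was the identity \eqref{mixture}, which lets us remove
the smallest eigenvalues without any method with few products noticing.

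Two questions remain open. For large $k$ we have not found the sharp dependence of
$G^*$ on $\epsilon$, because Lemma \ref{lem-invisible} sees only the total number of
products and not the number of rounds. In addition, the spectrum $i^2/n$, used in
\cite{siegel} for the comparison with quasi-Newton methods, does not have comparable
gaps. Theorem \ref{thm-general} applies to it after rescaling, but we do not expect
the resulting bound to be sharp.

\appendix
\section{Proof of Lemma \ref{lem-nodes}}\label{app}
\begin{proof}
Let $\bar\jmath=\min\{j,N+1-j\}$. For distinct $1\le i,j\le N$, both $i+j-1$ and
$2N+1-i-j$ are at least $\max\{\bar\jmath,|i-j|\}$. Since
$b/N^2=\rho/s^2\ge100/s$, we obtain
\begin{equation}\label{separation}
 |\xi_i-\xi_j|=b\sin\frac{(i+j-1)\pi}{2N}\,\sin\frac{|i-j|\pi}{2N}
 \ge\frac{100}s\,|i-j|\max\{\bar\jmath,|i-j|\}.
\end{equation}
So the interior points $\zeta_j$ are at least $100$ apart. The outer points have
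spacing $\rho/(8s)\ge12$, and by \eqref{xi-sum} they are at least $\rho/2$ from the
interior ones. Thus $|\zeta_i-\zeta_j|\ge12|i-j|$ for all $i,j$, and also
$\zeta_{1-s}\ge\rho/4+12$. This gives the statements about the $J_j$ and the bound
$\eta_j\le1/3$.

In $\sum_j\eta_j$, the pairs which involve one of the $3s$ outer indices contribute
$O(s)$. By \eqref{separation}, the interior pairs contribute
$O(\sum_{j\in I}s^2/\bar\jmath^{\,2})=O(s)$. The second sum in \eqref{node-sums} is
$O(s)$ by \eqref{xi-sum} and $x_j\ge\rho/4$.

We turn to \eqref{vandermonde}, beginning with the interior pairs. Let
$\Delta_I=\Delta((\xi_j)_{j\in I})$ and $a_j=x_j-\xi_j$, so that $|a_j|\le1/2$ for
$j\in I$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
\[
 \log\frac{\Delta((x_j)_{j\in I})}{\Delta_I}\ge
 \sum_{j\in I}a_j\sum_{i\in I\setminus\{j\}}\frac1{\xi_j-\xi_i}-\sum_j\eta_j .
\]
The differential equation of the Chebyshev polynomial gives
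\[
 \sum_{1\le i\le N,\ i\ne j}\frac1{\xi_j-\xi_i}
 =\frac14\Big(\frac1{b-\xi_j}-\frac1{\xi_j}\Big).
\]
By \eqref{xi-sum}, the absolute values of these numbers sum to $O(1)$ over $j\in I$.
By \eqref{separation}, each of the $2s$ indices $i\in\{1,\dots,N\}\setminus I$ has
$\sum_{j\in I}|\xi_j-\xi_i|^{-1}=O(s)$. It follows that
$\Delta((x_j)_{j\in I})\ge e^{-O(s^2)}\Delta_I$.

Next let $\Gamma=\prod_{j\in I}\xi_j=\prod_{j\in I}(b-\xi_j)$. Call an outer index
\emph{left} if it is at most $s$ and \emph{right} otherwise. If $i$ is left and
$j\in I$, then $x_j-x_i\ge\xi_j(1-0.6\rho/\xi_j)$. So \eqref{xi-sum} gives
$\prod_{j\in I}|x_j-x_i|\ge e^{-O(s)}\Gamma$. On the other hand,
$\prod_{j\in I}|\xi_j-\xi_i|\le\Gamma$ for $1\le i\le s$. The same bounds hold for
right indices by symmetry.

Two outer points on the same side satisfy $|x_i-x_j|\ge|i-j|\rho/(16s)$, and for
$q\le2s$ we have
\[
 \prod_{1\le i<j\le q}\frac{j-i}s=\prod_{l=1}^{q-1}\frac{l!}{s^l}\ge e^{-2s^2}.
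\]
The corresponding differences of the $\xi_j$ are at most $3\rho$ by \eqref{xi-size}.
Outer points $x_i$, $x_j$ on opposite sides are at least $b/2$ apart, because
$\rho\le b/16$.

There are $2s$ left and $s$ right points $x_j$, and $s$ points $\xi_j$ on each side.
Up to factors $e^{O(s^2)}$, the contributions to the two Vandermonde products are
therefore bounded as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Pairs & Lower bound in $\Delta(x)$ & Upper bound in $\Delta(\xi)$\\
\hline
interior, interior & $\Delta_I$ & $\Delta_I$\\
outer, interior & $\Gamma^{3s}$ & $\Gamma^{2s}$\\
left, left & $\rho^{s(2s-1)}$ & $\rho^{s(s-1)/2}$\\
right, right & $\rho^{s(s-1)/2}$ & $\rho^{s(s-1)/2}$\\
left, right & $b^{2s^2}$ & $b^{s^2}$\\
\hline
\end{tabular}
\end{center}
Finally, \eqref{xi-sum} gives $\Pi\le e^{O(1)}\rho^{2s}\,\Gamma\,b^s$. In
$\Pi^s\Delta(\xi)/\Delta(x)$ the powers of $\Gamma$ and $b$ cancel, and the power of
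$\rho$ is $2s^2+s(s-1)/2-s(2s-1)=s(s+1)/2$. This is \eqref{vandermonde}.
\end{proof}

\end{document}
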